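# SEARCHING FOR THE MAXIMUM OF A STATIONARY GAUSSIAN SEQUENCE: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lacey, extending a theorem of Hajek, stated nearly matching bounds on the number of sequential observations needed to find the largest of $n$ terms of a stationary Gaussian sequence. We give a short proof of his sufficiency theorem under its original hypotheses. His necessity theorem is false as stated: we construct a counterexample whose covariance satisfies $r_j\sim aj^{-2}$ and $j^{3/2}r_j\downarrow0$. We give a short proof of necessity under one added hypothesis, that the covariance matrices of the observed terms are uniformly bounded below. This covers all searches when the spectral density is bounded away from zero. Without any spectral condition, it covers the separated searches to which Lacey's argument is confined.

## 1. Introduction

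Throughout, $X_j$, $j\in\mathbb Z$, is a centered stationary Gaussian sequence with $r_j=EX_0X_j$, $r_0=1$ and $r_j\to0$. Then $\eta=\sup_{j\ne0}|r_j|<1$, since $|r_j|=1$ would force $|r_{kj}|=1$ for all $k$. So the maximum $X_n^*$ of $X_1,\dots,X_n$ is almost surely attained at a single index $j_n^*$.

A *search of length $v$* reads $v$ of these $n$ terms, choosing each index as a measurable function of the values already read. Write $O$ for the random set of indices read, and

$$s(n,v)=\sup P(j_n^*\in O),\tag{1.1}$$

the supremum being over searches of length $v$. A sequence of searches, one for each $n$, is *nondegenerate* if there is a $\kappa>0$ such that, for large $n$, almost surely

$$\Gamma_O:=(r_{i-j})_{i,j\in O}\ \ge\ \kappa I.\tag{1.2}$$

For covariances that decay like a power, our theorems give the following.

**(1.3) Corollary.** *Suppose $j^\alpha r_j\to a>0$, where $\alpha>1/2$. For $0<\gamma<1/(2\alpha)$,*

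$$s\big(n,[n(\log n)^{-\gamma}]\big)\to1.\tag{1.4}$$

*For nondegenerate searches of length $v=o\big(n(\log n)^{-1/(2\alpha)}\big)$,*

$$P(j_n^*\in O)\to0.\tag{1.5}$$

*In particular, $s(n,v)\to0$ for such $v$ if the spectral density is bounded away from zero.*

Hajek [H] solved the problem for geometric covariances, and Lacey [L] took up general ones. Corollary 1.3 of [L] concerns $\alpha>1$ and lengths of order $n(\log n)^{-(1/2\mp\delta)/\alpha}$. It asserts that $\liminf s\ge p$ for the longer length and $\limsup s\le p$ for the shorter. The first assertion follows from (1.4). The second follows from (1.5) under (1.2), a hypothesis that [L] does not state.

**Some such hypothesis is unavoidable.** Section 4 disproves the second assertion, and Theorem 3.1 of [L], as stated. The error is at (3.6) of [L], where it is assumed "without loss of generality" that distinct observed terms have correlation at most some $\theta_n\to0$. In fact a block of adjacent observations can reveal much more than separated observations do.

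Condition (1.2) holds in two main cases.

* It holds for the separated searches treated in [L], where $r$ is nonnegative and summable. Indeed, the off-diagonal row sums of $\Gamma_O$ are then at most $\sum_j\min(r_j,\theta_n)\to0$.
* It holds for *all* searches if the spectral density $\sum_j r_je^{ij\lambda}$ is at least $\kappa$. Examples are Hajek's geometric covariances and $r_j=(1+|j|)^{-\alpha}$.

Sufficiency is proved in section 2 and necessity in section 3. The two-stage search, and the integration that ends section 3, come from Hajek's method as presented in [L]. The formulation by covering and packing numbers, and the use of normal comparison on the conditional law, are taken from [L]. Lemma (2.5) is a version of Berman's classical argument [B].

The simplification is to control the conditional law at *most* indices, where [L] bounds it entry by entry. A count handles the variances, an exponential moment handles the means, and a trace inequality handles the covariances. These replace the two classes of observations and the weighted-norm estimates of $\Gamma_O^{-1}$ in Lemma 3.10 of [L]. The decoupling Lemma 3.24 of [L] is not needed, nor is Borell's inequality. The only non-elementary result we quote is the normal comparison inequality.

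## 2. Sufficiency

For $0<\tau<1$ put $B(i,\tau)=\{j\in\mathbb Z:r_{i-j}>\tau\}$. Let $N_n(\tau)$ be the smallest number of these balls that cover $\{1,\dots,n\}$, and let $M_n$ be the median of $X_n^*$. The following is Theorem 2.1 of [L], with $p=1$ also allowed.

**(2.1) Theorem.** *Suppose that*

$$(\log j)^\beta r_j\to0\quad\text{for every }\beta>0.\tag{2.2}$$

*Let $0<p\le1$, $0<\delta<1$ and $v=[(1+\delta)N_{[pn]}(M_n^{-1+\delta})]$. Then $\liminf s(n,v)\ge p$.*

We first collect the facts about extremes used in both halves. Let $\Phi$ be the standard normal distribution function, $\psi=1-\Phi$, and $u=(2\log n)^{1/2}$. For $t>0$ define $x=x_n(t)$ by $\Phi(x)^n=e^{-t}$. For fixed $t$, the estimate $\psi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ gives

$$n\psi(x)\to t,\qquad x\sim u,\qquad e^{-x^2/2}=O(u/n),\qquad \Phi\big(x+o(1/u)\big)^n\to e^{-t}.\tag{2.3}$$

For a finite set $E$ put $T(E)=-n\log\Phi(\max_{j\in E}X_j)$. Thus $T(E)\ge t$ exactly when $\max_{j\in E}X_j\le x_n(t)$.

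We use the normal comparison inequality ([LLR], Theorem 4.2.1) in the form given by [LS], Theorem 2.1. For jointly Gaussian standard variables $Z_j$ with correlations $\rho_{ij}$, and real $y_j$,

$$\Big|P(Z_j\le y_j\text{ for all }j)-\prod_j\Phi(y_j)\Big|\le\frac14\sum_{i<j}|\rho_{ij}|\exp\Big(-\frac{y_i^2+y_j^2}{2(1+|\rho_{ij}|)}\Big).\tag{2.4}$$

**(2.5) Lemma.** *Fix $t>0$ and $0<\eta'<1$. Suppose that there are at most $n$ variables $Z_j$, that $|\rho_{ij}|\le\eta'$ for $i\ne j$, and that $|\rho_{ij}|>u^{-3}$ for at most $n^{1+o(1)}$ pairs. If all $y_j\ge x_n(t)$, the difference in (2.4) tends to zero, uniformly subject to these bounds.*

*Proof.* By (2.3), the pairs with $|\rho_{ij}|\le u^{-3}$ contribute at most $n^2u^{-3}e^{-x^2+x^2u^{-3}}=O(1/u)$. The other pairs contribute at most $n^{1-2/(1+\eta')+o(1)}$. ∎

Under (2.2), $|r_j|>u^{-3}$ forces $|j|\le R$, where $R=\exp(u^{o(1)})=n^{o(1)}$. If instead $\sum r_j^2<\infty$, there are $O(u^6)$ such $j$. In either case the lemma applies to $X_1,\dots,X_n$. For $p<1$ it shows that the values of $T$ on $\{1,\dots,[pn]\}$ and $\{[pn]+1,\dots,n\}$ converge jointly in law to independent exponentials of rates $p$ and $1-p$. Hence

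$$P(X_n^*\le x_n(t))\to e^{-t},\qquad P(j_n^*\le pn)\to p,\qquad M_n\sim u.\tag{2.6}$$

The next lemma describes the search. Theorem (2.1) needs only the case $\ell=1$. The general case has the same proof and is used in section 4.

**(2.7) Lemma.** *Assume (2.2), and fix $0<p\le1$ and $\delta>0$. Let $\{1,\dots,[pn]\}$ be covered by sets $B_1,\dots,B_N$ of size at most $b$. For each $i$ let $Y_i$ be a linear combination of at most $\ell$ of $X_1,\dots,X_n$, with*

$$EY_i^2=1,\qquad |EY_iX_j|\ge\tau\quad(j\in B_i).$$

*These data may depend on $n$. Along any sequence of $n\to\infty$ on which $b\,\psi(u\tau/2)\to0$, we have $\liminf s(n,[(\ell+\delta)N])\ge p$.*

*Proof.* First compute every $Y_i$, using at most $\ell N$ observations. Then read $B_i\cap\{1,\dots,n\}$ whenever $|Y_i|>u\tau/2$, stopping if the observations run out. The expected number of observations required by the second stage is at most $2Nb\,\psi(u\tau/2)=o(N)$. So the search is completed with probability tending to one.

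Fix $t$ and put $x=x_n(t)$. For each $j\le pn$ choose one $i$ with $j\in B_i$. Write $\pm Y_i=\rho X_j+(1-\rho^2)^{1/2}Z$, where $\rho\ge\tau$ and $Z$ is standard normal and independent of $X_j$. The hypothesis implies $u\tau\to\infty$, so

$$P(X_j>x,\ |Y_i|\le u\tau/2)\le\psi(x)\,\psi\big(\tau(x-u/2)\big)=o(1/n).$$

Thus, with probability tending to one, every $j\le pn$ with $X_j>x$ is read. By (2.6), the search succeeds with probability at least $p-e^{-t}-o(1)$. Let $t\to\infty$. ∎

*Proof of (2.1).* Put $\tau=M_n^{-1+\delta}\sim u^{-1+\delta}$, and take a cover by $N=N_{[pn]}(\tau)$ balls. Each ball has radius at most $R$, so $N\ge[pn]/(2R+1)$. A ball centered outside $[1,n]$ meets $[1,n]$ only within distance $R$ of its ends. Using those $2R=o(N)$ points as centers instead, we get a cover by at most $(1+o(1))N$ balls centered in $[1,n]$.

Apply (2.7) with $\delta/2$ in place of $\delta$, taking $Y_i$ to be the value of $X$ at the $i$th center. Its hypothesis holds because, for large $n$,

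$$(2R+1)\,\psi(u\tau/2)\le\exp\big(u^{o(1)}-u^{2\delta}/9\big)\to0.\qquad∎$$

To deduce (1.4), note that for small $\tau$ the ball $B(0,\tau)$ contains an interval of length of order $\tau^{-1/\alpha}$. Hence $N_n(M_n^{-1+\delta})=O(nu^{-(1-\delta)/\alpha})$. Take $p=1$ and $\delta<1-2\alpha\gamma$.

## 3. Necessity

**(3.1) Theorem.** *Suppose that $r_j$ is nonincreasing for $j\ge0$, and that $j^\alpha r_j$ is eventually nonincreasing for some $\alpha>1/2$. Fix $0<p,\delta<1$, and let*

$$\theta=(2\log n)^{-1/2-\delta},\qquad v\le pn/\#B(0,\theta).$$

*Then nondegenerate searches of length $v$ satisfy $\limsup P(j_n^*\in O)\le p$. In particular, $\limsup s(n,v)\le p$ if the spectral density is bounded away from zero.*

Let $Q_m(\tau)$ be the largest number of disjoint balls $B(\cdot,\tau)$ inside $\{1,\dots,m\}$. For $\tau\le\theta$ we have $Q_m(\tau)\le m/\#B(0,\theta)$. So the theorem covers the length

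$$v=Q_{[(1-\delta)pn]}\big((2\log n)^{-1/2-\delta}\big)+Q_{[\delta pn]}\big((2\log n)^{-1-\delta}\big)$$

of Theorem 3.1 in [L]. (That statement has misprints in our copy. We take its parameters from its proof, and the hypothesis $j^\alpha r_j\downarrow0$ from the abstract of [L].)

Both (3.1) and (1.5) follow from one bound, which needs no monotonicity. Put

$$D(\tau)=\sum_{j\in\mathbb Z}\min(1,r_j^2/\tau^2).$$

**(3.2) Proposition.** *Suppose that $\sum r_j^2<\infty$, $0<p<1$, $0<\tau=o(1/u)$ and $vD(\tau)\le(p+o(1))n$. Then nondegenerate searches of length $v$ satisfy $\limsup P(j_n^*\in O)\le p$.*

To deduce (3.1), write $B(0,\theta)=\{j:|j|<L\}$. For large $n$ we have $r_j\le\theta(L/j)^\alpha$ for all $j\ge L$, because either $L\to\infty$ or these $r_j$ vanish. With $\tau=u^{-1-\delta}$, this gives

$$D(\tau)\le2L-1+O(L\theta^2/\tau^2)=(1+o(1))\,\#B(0,\theta).$$

To deduce (1.5), note that in that case $D(\tau)=O(\tau^{-1/\alpha})$. Write $v=\varepsilon_nnu^{-1/\alpha}$ with $\varepsilon_n\to0$, and take $\tau=\varepsilon_n^{\alpha/2}/u$. Then $vD(\tau)=o(n)$, so $p$ can be arbitrarily small.

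*Proof of (3.2).* Let $\mathcal F$ be generated by $O$ and the values read. For a fixed set $E$, the event $\{O=E\}$ is determined by $(X_k)_{k\in E}$. On this event, conditioning on $\mathcal F$ is therefore ordinary Gaussian conditioning on $(X_k)_{k\in E}$.

So, given $\mathcal F$, the vector $(X_1,\dots,X_n)$ is Gaussian, with means $m_j=E(X_j\mid\mathcal F)$ and covariances

$$\Sigma_{ij}=r_{i-j}-a_i^{\mathsf T}\Gamma_O^{-1}a_j,\qquad a_j=(r_{j-k})_{k\in O}.$$

Put $\sigma_j^2=a_j^{\mathsf T}\Gamma_O^{-1}a_j$, so that $\Sigma_{jj}=1-\sigma_j^2$. Fix $0<q<1-p$, and set

$$\sigma=\tau/\sqrt\kappa,\qquad\mu=(\sigma/u)^{1/2},\qquad G=\{1\le j\le n:\ \sigma_j\le\sigma,\ m_j\ge-\mu\}.$$

Note that $\sigma=o(\mu)$ and $\mu=o(1/u)$.

*Step 1: variances.* By (1.2), $\sigma_j^2\le\kappa^{-1}\sum_{k\in O}r_{j-k}^2$. Hence $\sigma_j>\sigma$ implies $\sum_{k\in O}\min(1,r_{j-k}^2/\tau^2)\ge1$. Summing over $j$ gives

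$$\#\{j:\sigma_j>\sigma\}\le vD(\tau)\le(p+o(1))n.$$

*Step 2: means.* Conditioning on $\mathcal F$, we have

$$1=E\exp\Big(-\frac{X_j}\sigma-\frac1{2\sigma^2}\Big)=E\exp\Big(-\frac{m_j}\sigma-\frac{\sigma_j^2}{2\sigma^2}\Big).$$

Therefore $P(\sigma_j\le\sigma,\ m_j<-\mu)\le e^{1/2-\mu/\sigma}\to0$, and the expected number of such $j$ is $o(n)$. By Step 1 and Markov's inequality, the event $A=\{\#G\ge qn\}\in\mathcal F$ has probability tending to one.

*Step 3: covariances.* Given $\mathcal F$, the variables $Z_j=(X_j-m_j)/(1-\sigma_j^2)^{1/2}$, $j\in G$, are standard normal. By Cauchy–Schwarz, their correlations for $i\ne j$ satisfy

$$|\rho_{ij}|\le\frac{|\Sigma_{ij}|}{1-\sigma^2}\le\frac{\eta+\sigma^2}{1-\sigma^2}\to\eta<1.$$

Let $\Gamma=(r_{i-j})_{1\le i,j\le n}$. Since $0\le\Sigma\le\Gamma$, we have $\operatorname{tr}\big((\Gamma-\Sigma)(\Gamma+\Sigma)\big)\ge0$. Consequently

$$\sum_{i,j}\Sigma_{ij}^2\le\sum_{i,j}\Gamma_{ij}^2\le n\sum_k r_k^2.$$

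So only $O(nu^6)$ pairs have $|\rho_{ij}|>u^{-3}$, and Lemma (2.5) applies uniformly over the outcomes of the search.

Fix $t$ and put $x=x_n(t)$. If $X_n^*\le x$, then every $Z_j$, $j\in G$, is at most $y=(x+\mu)/(1-\sigma^2)^{1/2}=x+o(1/u)$. Write $T=T(\{1,\dots,n\})$. By (2.5) and (2.3), uniformly on $A$,

$$P(T\ge t\mid\mathcal F)\le\Phi(y)^{qn}+o(1)=e^{-qt}+o(1).\tag{3.3}$$

The left side is monotone in $t$. Applying (3.3) on finite grids therefore shows that the bound $e^{-qt}+o(1)$ is also uniform in $t>0$.

*Step 4: integration.* The variable $S=T(O)$ is $\mathcal F$-measurable and satisfies $S\ge T$. The search succeeds exactly when $T\ge S$. So (3.3) gives

$$P(j_n^*\in O)\le Ee^{-qS}+o(1)=1-q\int_0^\infty e^{-qt}P(S\ge t)\,dt+o(1).$$

On the other hand, (2.6) and (3.3) give, for each $t>0$,

$$e^{-t}+o(1)=P(T\ge t)=P(T\ge t,\ S\ge t)\le e^{-qt}P(S\ge t)+o(1).$$

By Fatou's lemma, the lower limit of the integral is at least $\int_0^\infty e^{-t}dt=1$. Thus $\limsup P(j_n^*\in O)\le1-q$. Let $q\uparrow1-p$. ∎

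## 4. Counterexample

The proofs above do not depend on this section. Its purpose is to show that nondegeneracy cannot be dropped from (1.5) or (3.1).

**(4.1) Theorem.** *There is a decreasing covariance with $j^2r_j\to a>0$, and with $j^{3/2}r_j\downarrow0$ on $j\ge1$, for which*

$$\limsup_{n\to\infty}s\big(n,[n(\log n)^{-0.27}]\big)=1.$$

For this covariance, both (1.5) and Theorem 3.1 of [L] assert that $\limsup s(n,v)\le p<1$ for a length $v$ of order $n(\log n)^{-1/4-\delta/2}$. Both therefore fail when $\delta<0.04$.

The construction places small pieces of spectral mass inside gaps of the spectrum. A short block of adjacent observations isolates such a piece, which remains correlated with $X$ over a long distance.

*Proof.* Fix a small $\varepsilon>0$. Choose a smooth function $w:(0,\pi]\to[0,1]$, a constant $K>1$ and an infinite set of positive integers $h$ such that

* $w=1$ on $[1,\pi]$, and $|t^iw^{(i)}(t)|\le\varepsilon$ on $(0,\pi]$ for $1\le i\le4$;
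* for each chosen $h$, $w=0$ on $[h^{-20},h^{-1}]$ and $w=1$ on $[h^{-20}/(2K),\,h^{-20}/K]$.

To obtain $w$, regard it as a function of $\log t$, and let it pass between $0$ and $1$ by a fixed smooth step stretched to length $\log K$. Take $K$ large, and then the integers $h$ large and sparse. Put

$$F(t)=\tfrac12t^2w(t),\qquad g_j=\frac{(-1)^j}{\pi}\int_0^\pi F(t)\cos jt\,dt,\qquad r_j=g_j/g_0.$$

This is a covariance, with spectral density $F(t)/g_0$ at the frequencies $\pi\pm t$.

*The covariance.* We have $F'(0+)=0$ and $F'(\pi)=\pi$, and $F''$ is bounded. Also $F'''=O(\varepsilon/t)$ and $F''''=O(\varepsilon/t^2)$, with absolute constants. For $j\ge1$, three integrations by parts give

$$g_j=\frac1{j^2}+\frac{(-1)^j}{\pi j^3}\int_0^\pi F'''(t)\sin jt\,dt.$$

The last integral is $O(\varepsilon)$: use $|\sin jt|\le jt$ on $(0,1/j)$, and integrate by parts once more on $(1/j,\pi)$. Hence $j^2g_j\to1$ and

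$$j^{3/2}g_j=j^{-1/2}+O(\varepsilon j^{-3/2}).$$

Since $j^{-1/2}-(j+1)^{-1/2}$ is of order $j^{-3/2}$, this decreases to zero on $j\ge1$ when $\varepsilon$ is small. So $r$ has the stated properties.

*The search.* For a chosen $h$, obtain $W$ by applying to $X$, $h^3$ times, the filter

$$X_i\mapsto(2X_i-X_{i-1}-X_{i+1})/4.$$

Then $W_i$ involves only the $X_j$ with $|j-i|\le h^3$. The multiplier at the frequencies $\pi\pm t$ is $H(t)=\cos^{2h^3}(t/2)$, so

$$EW_i^2=\frac1{\pi g_0}\int_0^\pi H^2F\,dt,\qquad|EW_iX_j|=\frac1{\pi g_0}\Big|\int_0^\pi HF\cos((j-i)t)\,dt\Big|.$$

Let $|j-i|\le h^{20}$, and split these integrals into three ranges.

* On $(0,h^{-20}]$ we have $H=1-o(1)$ and $\cos((j-i)t)\ge1/2$. The integral of $F$ over this range is of order $h^{-60}$.
* On $[h^{-20},h^{-1}]$ we have $F=0$.
* On $[h^{-1},\pi]$ we have $H(t)\le e^{-h^3t^2/4}\le e^{-h/4}$.

Both integrals are thus of order $h^{-60}$. So for some $c>0$ and all large chosen $h$, the variables $Y_i=W_i/(EW_i^2)^{1/2}$ satisfy

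$$|EY_iX_j|\ge\tau:=ch^{-30}\qquad(|j-i|\le h^{20}).$$

Take $n=[\exp(h^{62}/2)]$, so that $u\sim h^{31}$ and $u\tau\sim ch$. Cover $\{1,\dots,n\}$ by $N=O(nh^{-20})$ intervals of radius $h^{20}$, centered in $[1+h^3,n-h^3]$. Lemma (2.7) applies with $p=1$, $\ell=2h^3+1$ and $b=2h^{20}+1$. Along these $n$, the maximum is found with probability tending to one using

$$O(nh^{-17})=O\big(n(\log n)^{-17/62}\big)$$

observations. Since $17/62>0.27$, the theorem follows. ∎
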